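# The Number of Integrals Needed to Optimize a Replacement Model with Increasing Marginal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective of the general single component replacement model is a ratio of two integrals, which may be far more expensive than their integrands. We determine asymptotically how often the integrals must be evaluated, in the worst case, to reach relative accuracy $2^{-L}$. We assume exact evaluations, a concave denominator, and a known interval $[a,2a]$ which contains an optimal age and on which the marginal cost increases. A lazy bisection method evaluates the integrals at most $\lceil\sqrt{2L}\,\rceil$ times and the integrands at most $\lceil L\rceil$ times, whereas Dinkelbach's algorithm can need order $L/\log L$ integrals. No deterministic algorithm with $2^{o(\sqrt L)}$ integrand evaluations improves the constant $\sqrt2$, even for smooth inspection models. For randomized algorithms which never err, and whose budget of integrand evaluations lies between $L^5$ and $2^{o(\sqrt L)}$, the optimal expected number of integrals is $(0.8195\ldots+o(1))\sqrt L$.

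**Key words:** Fractional programming, single component maintenance, bisection, lower bounds, randomized algorithms.

## 1. Introduction

In [3] Barros, Dekker, Frenk and van Weeren give two algorithms for the replacement framework of Aven and Dekker [2]: an adaptation of Dinkelbach's algorithm [6] and a specialized bisection method. In their experiments with the inspection model both algorithms spend more than 96% of the time on integration. Dinkelbach's algorithm is the faster one because it needs fewer integrals, although it solves an equation in the marginal cost at every iteration. The purpose of this paper is to find out how far this exchange of expensive integrals for cheap marginal costs can be taken.

We work under the monotonicity assumptions of the specialized bisection method, with exact evaluations and a given initial interval $[a,2a]$. Let $2^{-L}$ be the required relative accuracy, and allow $n=2^\nu$ evaluations of the integrands. If $n\ge\lceil L\rceil$ and $\nu=o(L)$, we prove that the best deterministic algorithm needs

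$$(1+o(1))\left(\sqrt{2L+\nu^2}-\nu\right)$$

integrals in the worst case. For $\nu=o(\sqrt L)$ this is asymptotic to $\sqrt{2L}$. If $n\geq L^5$ and $\nu=o(\sqrt L)$, the best randomized algorithm which never errs needs in expectation

$$(1+o(1))\sqrt{2SL\ln 2},\qquad S:=\sum_{i=1}^\infty\frac1{i^2(i+1)^2\ln(1+1/i)}\approx0.48449, \tag{1}$$

integrals, which is about 42% less.

Section 2 describes the model and the information contained in one integral. The two algorithms are given in Section 3 and the matching lower bounds in Section 4. Section 5 shows that the algorithms of [3] can need order $L/\log L$ and order $L$ integrals, respectively.

We close this introduction with related work. Schaible [12] proved superlinear convergence of Dinkelbach's algorithm, and accelerated parametric methods appear in [4, 5, 8]. The closest result is due to Wang, Chen and Xia [13]. They consider deterministic methods which query the value and a supergradient of a concave parametric function with slopes bounded away from zero and infinity. They show that the minimax error after $k$ queries is $\exp(-k\ln k+O(k))$, and that it is doubly exponentially small if the parametric function is uniformly smooth. In the replacement model each such query costs one integral, so their general rate corresponds to order $L/\log L$ integrals. Our algorithms get below this order because they choose the age, and not only the parameter, at which an integral is evaluated. Our lower bounds cover both kinds of queries, and they persist under bounds on any fixed number of derivatives of the marginal cost.

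## 2. The Replacement Model and the Cost of Evaluations

Following [2, 3] we consider

$$\lambda_\star:=\inf\{g(x):0<x<\infty\},\qquad g(x):=\frac{N(x)}{D(x)}, \tag{$P$}$$

where

$$N(x):=c+\int_0^x m(z)h(z)\,dz,\qquad D(x):=d+\int_0^x h(z)\,dz .$$

Here $c>0$ and $d\ge0$. The marginal cost $m$ and the function $h$ are continuous, with $m\geq 0$ and $h>0$. The words increasing and decreasing are used in the weak sense.

DEFINITION 1. The class $\mathcal C$ consists of the problems $(P)$ for which $h$ is decreasing, $m$ is increasing on $[1,2]$, and $[1,2]$ contains an optimal solution. For an integer $p\ge1$ the subclass $\mathcal C_p$ is given by the following additional conditions.

- $d=0$ and $h\equiv1$.
- $m$ is infinitely differentiable and increasing on $[0,\infty)$, with $m(0)=0$ and $m\le2$.
- $|m^{(i)}|\le1$ on $[1,\infty)$ for $1\le i\le p$.

The specialized bisection method assumes that $d=0$, $h$ is decreasing and $m$ is unimodal. The optimal ages then lie on the increasing branch of $m$ [3, Lemma 14]. A doubling search on the sign of $g'$, whose cost does not depend on the accuracy, locates one in an interval $[a,2a]$ of that branch. A change of time unit then gives a problem in $\mathcal C$. The members of $\mathcal C_p$ are inspection models in the sense of [3, Section 4], since $m$ is a multiple of a distribution function.

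An algorithm knows $c$ and $d$ and may adaptively use two operations.

- An *integral evaluation* at $x$ returns $N(x)$ and $D(x)$.
- A *point evaluation* at $x$ returns $m(x)$ and $h(x)$.

It must return an *$\epsilon$-optimal* age, that is, an $x$ with $g(x)\le(1+\epsilon)\lambda_\star$. Throughout, $0<\epsilon\le\frac12$ and $L:=\log_2(1/\epsilon)$. The budget of point evaluations is $n$, and $\nu:=\log_2n$.

Let $k_{\rm det}(\epsilon,n)$ be the least worst-case number of integral evaluations of a deterministic algorithm for $\mathcal C$. Let $k_{\rm ran}(\epsilon,n)$ be the least worst-case expected number for a randomized algorithm. A randomized algorithm must return an $\epsilon$-optimal age and respect the budget $n$ for every outcome of its random choices.

For a problem in $\mathcal C$ let $x_\star$ be the smallest optimal solution in $[1,2]$. Since $g'=h(m-g)/D$, we have $m(x_\star)=\lambda_\star$. Moreover,

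$$D(x)(g(x)-\lambda_\star)=N(x)-\lambda_\star D(x)=\int_{x_\star}^x(m(z)-\lambda_\star)h(z)\,dz. \tag{2}$$

Part (a) of the next lemma is a form of the subgradient inequality in [3, Lemma 18].

LEMMA 2. *For every problem in $\mathcal C$ and every $x\in[1,2]$ the following hold.*

(a) $0\le g(x)-\lambda_\star\le|x-x_\star|\,|m(x)-\lambda_\star|$.

(b) *If $x\le x_\star$ then $g(x)\le(1+x_\star-x)\lambda_\star$. In particular, $G:=g(1)\le2\lambda_\star$.*

(c) *$x\ge x_\star$ if and only if $m(x)\ge g(x)$.*

*Proof.* For $z\in[1,2]$ we have $h(z)\le h(1)\le D(1)\le D(x)$. Hence (a) follows from (2) and the monotonicity of $m$. If $x\leq x_\star$ then $0\le m(x)\le\lambda_\star$, which gives (b).

If $x\ge x_\star$, the integral in (2) is at most $(m(x)-\lambda_\star)D(x)$, and so $g(x)\le m(x)$. If $x<x_\star$, then $m(x)\le\lambda_\star<g(x)$. ∎

Thus one integral multiplies the uncertainty about $\lambda_\star$ by the uncertainty about $x_\star$. Quadrature for monotone functions, as in Kiefer [9], gains a further factor.

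LEMMA 3. *Let $x_\star\in[a,b]\subseteq[1,2]$ with $a<b$, let $x\in\{a,b\}$, and let $W$ be a known interval, of length $|W|$, containing $m(x)$ and $\lambda_\star$. From $N(x)$ and $D(x)$ one can compute a closed interval of length $\rho(b-a)|W|$ containing $\lambda_\star$. Here $\rho=1$ without further evaluations, and $\rho=4/q$ with $q\geq1$ further point evaluations.*

*Proof.* Put $r:=b-a$. For $\rho=1$ take $[g(x)-r|W|,g(x)]$ and apply Lemma 2(a).

For the second claim let $\sigma:=-1$ if $x=a$ and $\sigma:=1$ if $x=b$. With $z_i:=a+ir/q$ define

$$f_\lambda(z):=[\sigma(m(z)-\lambda)]^+h(z),\qquad F(\lambda):=N(x)-\lambda D(x)-\frac rq\sum_{i=1}^qf_\lambda(z_i).$$

By (2), $N(x)-\lambda_\star D(x)=\int_a^bf_{\lambda_\star}(z)\,dz$. On $[a,b]$ the function $f_{\lambda_\star}$ is a product of two monotone functions with values in $[0,|W|]$ and $[0,h(1)]$. Its total variation is therefore at most $2|W|h(1)$, and so

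$$|F(\lambda_\star)|\le2r|W|h(1)/q .$$

The function $F$ is continuous and piecewise linear. All its slopes are at most $-D(a)\le-h(1)$. This is clear for $x=a$, and for $x=b$ it follows from $\frac rq\sum_ih(z_i)\le D(b)-D(a)$. Hence the unique zero of $F$ lies within $2r|W|/q$ of $\lambda_\star$. ∎

## 3. Algorithms with Few Integrals

### 3.1. Lazy Bisection Method

We bisect on the age and keep an interval $W$ containing $\lambda_\star$. If the marginal cost at the midpoint lies outside $W$, it already tells which half contains $x_\star$. An integral is evaluated only in the remaining case. The number $q\geq0$ of additional point evaluations in Lemma 3, and with it $\rho$, is fixed in advance.

ALGORITHM 1 (Lazy Bisection).

**Step 1.** Evaluate $G=g(1)$. Put $[a,b]:=[1,2]$, $W:=[0,G]$ and $x:=1$.

**Step 2.** Intersect $W$ with the interval given by Lemma 3.

**Step 3.** If $b-a\le\epsilon$, stop with $a$. Otherwise put $x:=(a+b)/2$ and evaluate $m(x)$.
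If $m(x)<\min W$, put $a:=x$ and repeat Step 3.
If $m(x)>\max W$, put $b:=x$ and repeat Step 3.

**Step 4.** If $(b-a)|W|\le\epsilon G$, stop with $x$. Otherwise make an integral evaluation at $x$. Put $b:=x$ if $m(x)\ge g(x)$, and $a:=x$ if not. Go to Step 2.

THEOREM 4. *For every problem in $\mathcal C$, Algorithm 1 returns an $\epsilon$-optimal age. If the positive integer $k$ satisfies*

$$\tfrac12k(k+1)+k\log_2(1/\rho)\ge L+1, \tag{3}$$

*it uses at most $k$ integral evaluations and $\lceil L\rceil+kq$ point evaluations. In particular, for $q=0$ it uses at most $\lceil\sqrt{2L}\,\rceil$ integral evaluations and $\lceil L\rceil$ point evaluations.*

*Proof.* The relations $x_\star\in[a,b]$ and $\lambda_\star\in W$ are preserved, by $m(x_\star)=\lambda_\star$ and Lemmas 2(c) and 3. The output of Step 3 is $\epsilon$-optimal by Lemma 2(b). The output of Step 4 satisfies $g(x)-\lambda_\star\le\frac12(b-a)|W|\le\epsilon\lambda_\star$.

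By induction, after the $j$th execution of Step 2,

$$b-a\le2^{1-j},\qquad|W|\le\rho^j2^{-j(j-1)/2}G .$$

For $j=k$, condition (3) gives $(b-a)|W|\le\epsilon G$, so no further integral is evaluated. Step 3 makes at most $\lceil L\rceil$ point evaluations. Finally, $k=\lceil\sqrt{2L}\,\rceil\ge2$ satisfies (3) with $\rho=1$. ∎

For example, by (3), six integrals and 20 marginal costs always suffice for $\epsilon=10^{-6}$. Ten integrals and 54 marginal costs suffice for $\epsilon=10^{-16}$.

### 3.2. A Randomized Method

By Lemma 2(a) an integral is most informative at an age whose marginal cost is close to $\lambda_\star$. The randomized method explores $m$ by point evaluations and then tries to guess such an age.

The guessing probabilities are built from

$$t_i:=\frac1{i(i+1)\ln(1+1/i)},\qquad v(t):=\sum_{i=1}^\infty\ln(1+1/i)\,(t_i-t)^+\quad(t\geq0).$$

The sequence $t_i$ is decreasing, with $t_1<1$ and $t_i\le1/i$. The function $v$ is continuous and decreasing, with $v(0)=1$ and $v(t_1)=0$. Keeping its first $B-1$ terms gives

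$$v(t)\ge1-1/B-t\ln B\qquad\text{for all integers }B\ge1. \tag{4}$$

For $u\ge0$ put $\tau(u):=\min\{t\ge0:v(t)\le u\}$. Then $\tau$ is decreasing, $\tau\le1$, and

$$\int_0^\infty\tau(u)\,du=\int_0^\infty v(t)\,dt=\frac S2. \tag{5}$$

The pairs $(1-1/B,\ln B)$ in (4) are familiar from the sharp relation between entropy and the probability of a wrong guess; see Feder and Merhav [7].

Let $T:=\lceil L\rceil\ge8$ and $\mu:=\sqrt{S/(2T\ln2)}$. Suppose that ordinary bisection, based on Lemma 2(c), has been run until $b-a\le1/(2T^2)$. We restrict the ages to the grid $X:=[a,b)\cap2^{-T}\mathbb Z$.

For the values we use a randomly shifted dyadic partition, a device known from [1]. Draw $\xi$ uniformly from $(-G,0]$ and put $J_0:=[\xi,\xi+2G)$, so that $\lambda_\star\in J_0$. A *window* is a half-open interval obtained from $J_0$ by repeated halving. For a window $J$ define

$$X(J):=\{x\in X:m(x)\in J\},\qquad w(J):=2^{-T}\,\#X(J),\qquad\Delta(J):=w(J)|J| .$$

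The set $X(J)$ consists of consecutive grid points, and binary search finds it with $O(T)$ point evaluations. If $\lambda_\star\in J$ and $x\in X(J)$, all points of $X$ between $x$ and $x_\star$ belong to $X(J)$. Hence $|x-x_\star|\le w(J)$, and Lemma 2(a) gives

$$\lambda_\star\in[g(x)-\Delta(J),\,g(x)]. \tag{6}$$

Call $J$ *terminal* if $\Delta(J)\le\epsilon G/2$. Put $y(J):=-\ln(2T^2w(J))\in[0,\infty]$. The *children* of a nonterminal window $J$ are the windows in $J$ of the unique length $\ell$ satisfying

$$T^2\Delta(J)\le\ell<2T^2\Delta(J)=e^{-y(J)}|J| . \tag{7}$$

Since $T^2\Delta(J)>2^{1-T}G$, we have $\ell=2^{1-i}G$ for some $1\le i\le T$. In particular, a chain of successive children has at most $T$ steps.

A child $J'$ of $J$ is *heavy* if $w(J')\ge w(J)/T$. Writing $u:=\mu y(J)$, put

$$\pi(J'):=\left[1-u-\tau(u)\ln\frac{w(J)}{w(J')}\right]^+$$

if $J'$ is heavy, and $\pi(J'):=0$ otherwise.

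LEMMA 5. *The sum of $\pi(J')$ over the children $J'$ of a nonterminal window $J$ is at most one.*

*Proof.* Suppose that $B\ge1$ terms are positive. The corresponding ratios $w(J')/w(J)$ have sum at most one. By concavity of the logarithm, the sum of the positive terms is at most $B(1-u-\tau(u)\ln B)$. This is at most one by (4) and $v(\tau(u))\le u$. ∎

We may therefore give every nonterminal window a random *pointer*, which leads to the child $J'$ with probability $\pi(J')$ and is void with the remaining probability. A pointer is drawn when it is first needed and is then kept.

ALGORITHM 2 (Randomized Descent).

**Step 1.** Evaluate $G$, perform the initial bisection, draw $\xi$ and put $J:=J_0$.

**Step 2.** If $J$ is terminal, stop with the largest $x\in X$ satisfying $m(x)<\sup J$.

**Step 3.** Follow the pointers from $J$ until a window $J'$ is reached which is terminal or has a void pointer. Make an integral evaluation at $x:=\min X(J')$.

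**Step 4.** As long as $J$ is nonterminal and $x\in X(J)$, replace $J$ by the child containing $[g(x)-\Delta(J),g(x)]$. If no such child exists, run Algorithm 1 with $q=0$ and stop with its output. When the loop ends, go to Step 2.

THEOREM 6. *For every problem in $\mathcal C$, Algorithm 2 always returns an $\epsilon$-optimal age and uses $O(L^4)$ point evaluations. Its expected number of integral evaluations is at most $\sqrt{2SL\ln2}+O(\sqrt L/\ln L)$. The implied constants are absolute.*

*Proof.* By (6) the current window $J$ always contains $\lambda_\star$. The point $x$ in Step 2 exists because $m(a)\le\lambda_\star$. If $X(J)$ is nonempty, then $x\in X(J)$, and $x$ is $\epsilon$-optimal by (6). If $X(J)$ is empty, then $x<x_\star\le x+2^{-T}$, and Lemma 2(b) applies. This proves correctness.

Pointers lead only to heavy children, so in Step 3 the set $X(J')$ is a nonempty subset of $X(J)$. Hence Step 4 either stops or replaces $J$ at least once. Step 3 is thus executed at most $T$ times, and at most $T^2$ pointers are drawn. To draw the pointer of a window $J$, evaluate $m$ at every $\lceil\#X(J)/T\rceil$th point of $X(J)$. These at most $T$ points meet all heavy children, whose sizes are then found by binary search. The total number of point evaluations is therefore $O(T^4)$.

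Call $\xi$ *good* if, for each $\ell=2^{1-i}G$ with $1\le i\le T$, the distance from $\lambda_\star$ to $\xi+\ell\mathbb Z$ exceeds $\ell/T^2$. The other values of $\xi$ have probability at most $2/T$. Every run uses $O(T)$ integrals, so these values contribute $O(1)$ to the expectation. Step 1 contributes $O(\ln T)$.

Fix a good $\xi$. Let $J_0\supset\cdots\supset J_K$ be the chain of successive children containing $\lambda_\star$, with $J_K$ terminal. By (7), $J_{j+1}$ contains all points within $\Delta(J_j)$ of $\lambda_\star$. Together with (6) this shows that Algorithm 1 is never called.

Call $j<K$ a *miss* if the pointer of $J_j$ does not lead to $J_{j+1}$. Suppose Step 3 starts at $J_i$, and let $j\ge i$ be the first miss. Then $x\in X(J_j)$, and Step 4 advances at least to $J_{j+1}$. If there is no such miss, it advances to $J_K$. Hence the number of executions of Step 3 is at most one plus the number of misses.

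It remains to bound $\sum_{j<K}(1-\pi(J_{j+1}))$, the expected number of misses. The numbers $y_j:=y(J_j)$ are nonnegative and increasing, and (7) gives

$$\sum_{j<K}y_j\le\ln(|J_0|/|J_K|)\le T\ln2 .$$

We distinguish three cases.

(i) If $\mu y_j\ge1$, then $1-\pi(J_{j+1})\le\mu y_j$.

(ii) If $\mu y_j<1$ and $J_{j+1}$ is not heavy, then $y_{j+1}>y_j+\ln T$. This occurs for at most $1+1/(\mu\ln T)$ indices.

(iii) Otherwise $y_{j+1}\le y_j+\ln T$. Since $\tau$ is decreasing,

$$1-\pi(J_{j+1})\le\mu y_j+\tau(\mu y_j)(y_{j+1}-y_j)\le\mu y_j+\int_{y_j}^{y_{j+1}}\tau\big(\mu(y-\ln T)^+\big)\,dy .$$

Summing and using (5), the expected number of misses is at most

$$\mu T\ln2+\frac S{2\mu}+\ln T+1+\frac1{\mu\ln T}=\sqrt{2ST\ln2}+O(\sqrt T/\ln T).\qquad∎$$

## 4. Lower Bounds

In this section $p$ is fixed, and implied constants may depend on $p$. We also strengthen the point evaluations. An *extended point evaluation* returns either $m$ and all its derivatives at a chosen age, or the set $\{x:m(x)=\lambda\}$ for a chosen $\lambda$. The second form locates the solutions of Dinkelbach's subproblem exactly [3, Theorem 16].

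### 4.1. A Family of Inspection Models

The construction combines nested intervals, as in Nemirovsky and Yudin [11], with the usual lower bound technique for quadrature, in which mass is hidden between the sample points. At both ends of each interval the marginal cost rises along a ramp. A small mass is hidden in the left ramp and removed again in the right ramp. It determines which subinterval contains the optimum, and it does not affect integrals ending outside the interval.

Fix an infinitely differentiable function $\Psi$ which is $0$ on $(-\infty,0]$, is strictly increasing on $[0,1]$, and satisfies $\Psi(1-t)=1-\Psi(t)$ for all $t$. Put $\omega:=\Psi(1-\Psi)$ and $\gamma:=\int_0^1\omega(t)\,dt$. Let $C_p\ge4$ bound $|\Psi^{(i)}|+|\omega^{(i)}|$ for $1\leq i\le p$.

The parameters of the family are integers $K\ge1$, $B_0,\dots,B_{K-1}\ge2$ and $M\ge s\ge1$. Put $B:=\max_jB_j$ and $\delta:=1/(4K)$.

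The only *block* of depth $0$ is $(1,2)$. A block of depth $j\le K$ has length $w_j$. It consists of a left and a right *ramp*, each of length $\delta w_j$, and the *core* between them. If $j<K$, the core is divided into $B_j$ open blocks of depth $j+1$ and equal length. Since $(1-2\delta)^K\ge\frac12$,

$$w_{j+1}\ge\frac{w_j}{2B_j},\qquad w_j\ge\frac1{2B_0\cdots B_{j-1}} . \tag{8}$$

Each ramp of depth $j$ is divided into $M$ open *cells* of length $\eta_j:=\delta w_j/M$, numbered $1,\dots,M$. All cells are pairwise disjoint. The rise of the marginal cost along a ramp of depth $j$ will be $R_j$, where

$$R_0:=\frac{(\delta/M)^p}{C_p(2B)^{p^2}},\qquad R_{j+1}:=\frac{s\gamma\delta w_j}{8B_jM^2}\,R_j . \tag{9}$$

For a cell $C$ of depth $j$ with left endpoint $z_C$ put

$$\Psi_C(x):=\frac{R_j}M\Psi\Big(\frac{x-z_C}{\eta_j}\Big),\qquad\omega_C(x):=\frac{R_j}M\omega\Big(\frac{x-z_C}{\eta_j}\Big).$$

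Take $d:=0$, $h\equiv1$ and

$$m_0:=\Psi+\sum_C\Psi_C,\qquad c:=\int_0^{3/2}z\,m_0'(z)\,dz>0 .$$

The rise $V_j$ of $m_0$ over a block of depth $j$ satisfies $V_K=2R_K$ and $V_j=2R_j+B_jV_{j+1}$. Since $B_jR_{j+1}\le R_j/8$, backward induction gives $V_j\le4R_j$. Also,

$$\varphi_0(x):=x\,m_0(x)-c-\int_0^xm_0(z)\,dz=\int_{3/2}^xz\,m_0'(z)\,dz .$$

A member of the family is specified by $K$ *levels*. Starting from $I_0:=(1,2)$, level $j\in\{0,\dots,K-1\}$ specifies which of the $B_j$ blocks of depth $j+1$ in $I_j$ is $I_{j+1}$. It also specifies a set $E_j\subseteq\{1,\dots,M\}$ with $s$ elements.

Let $u_j$ be the midpoint of $I_j$ and $\theta_j:=\varphi_0(u_{j+1})-\varphi_0(u_j)$. Both midpoints lie in the core of $I_j$. Hence $|\theta_j|\le2B_jV_{j+1}\le8B_jR_{j+1}$, and

$$\alpha_j:=\theta_j/(8B_jR_{j+1})\in[-1,1].$$

Let $f_j$ be the sum of $\alpha_j\omega_C$ over the cells of the left ramp of $I_j$ with numbers in $E_j$, minus the same sum for the right ramp. By (9), $s$ functions $\omega_C$ of depth $j$ have total integral $8B_jR_{j+1}$. Therefore

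$$\int_0^xf_j(z)\,dz=\begin{cases}\theta_j&\text{if $x$ lies in the core of $I_j$,}\\0&\text{if }x\notin I_j.\end{cases} \tag{10}$$

Finally put $m_j:=m_0+f_0+\cdots+f_{j-1}$ and $m:=m_K$. The constant $c$ is the same for all members of the family.

LEMMA 7. *Every member of the family belongs to $\mathcal C_p$. Every age $x\notin I_K$ satisfies $g(x)\ge(1+\epsilon_0)\lambda_\star$, where $\epsilon_0:=\delta w_KR_K/8$. Moreover,*

$$\ln\frac1{\epsilon_0}\le\sum_{j<K}(K-j+1)\ln B_j+K\ln\frac{M^2}s+O\big(K\ln(2K)+\ln(MB)\big). \tag{11}$$

*Proof.* For $|\alpha|\le1$ the map $t\mapsto t+\alpha t(1-t)$ is an increasing bijection of $[0,1]$. Hence every $m_j$ is smooth and increasing, and it maps each cell $C$ onto the open interval $m_0(C)$. Also $m(0)=0$ and $m\le1+4R_0\le2$.

To bound the derivatives, note that (8) and (9) give $R_{j+1}\le R_jw_{j+1}$. With the convention $w_i:=1$ for $i\le0$,

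$$R_j\le R_0\prod_{i=j-p+1}^jw_i\le R_0(2B)^{p^2}w_j^p .$$

On a cell of depth $j$ this yields $|m^{(i)}|\le C_pR_j\eta_j^{-p}\le1$ for $1\le i\le p$. At all other points of $[1,\infty)$ these derivatives vanish.

The function $x^2g'(x)=x\,m(x)-N(x)$ is increasing. By (10), its value at $u_K$ is

$$\varphi_0(u_K)-\sum_{j<K}\theta_j=\varphi_0(3/2)=0 .$$

So $g$ decreases up to $u_K$ and increases afterwards. Thus $u_K$ is optimal, the problem belongs to $\mathcal C_p$, and $\lambda_\star=m(u_K)\le2$.

On the core of $I_K$ we have $m=\lambda_\star$. By the symmetry of $\Psi$, the integral of $|m-\lambda_\star|$ over either ramp of $I_K$ equals $\delta w_KR_K/2$. By (2), at both endpoints of $I_K$, and hence everywhere outside $I_K$,

$$g-\lambda_\star\ge\delta w_KR_K/4\ge\epsilon_0\lambda_\star .$$

Finally, (9) gives

$$\ln\frac1{\epsilon_0}=\ln\frac8{\delta R_0}+K\ln\frac{8M^2}{s\gamma\delta}+\sum_{j<K}\ln B_j+\sum_{j\le K}\ln\frac1{w_j},$$

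and (11) follows from (8). ∎

We analyze an algorithm by disclosing the levels one at a time. This is a standard device; see [10] for a recent use. The *simulated run* keeps a counter $j$, initially $0$. Levels $0,\dots,j-1$ have been disclosed, so that $I_j$ and $m_j$ are determined. The rules are as follows.

- An extended point evaluation is answered using $m_j$.
- Suppose the algorithm requests an integral at $x$, or stops with output $x$. As long as $j<K$ and $x\in I_j$, level $j$ is disclosed and $j$ is increased. A requested integral is then answered using $m_j$.

The simulation is broken off if the algorithm has no next step or would exceed its budget.

An extended point evaluation at an age $x$, or at a value $\lambda$, *touches* the cell $C$ if $x\in C$, or $\lambda\in m_0(C)$, respectively. It touches at most one cell. It is a *hit* if it touches a cell of some depth $i<K$ with number in $E_i$ while level $i$ is undisclosed.

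LEMMA 8. *If no hit occurs, the simulated run coincides with the run of the algorithm on $m$.*

*Proof.* We have $m-m_j=\sum_{i\ge j}f_i$. An integral at $x$ is answered only when $j=K$ or $x\notin I_j$, so the answer is correct by (10).

The functions $m$ and $m_j$ agree, with all derivatives, outside the cells used in $f_j,\dots,f_{K-1}$. Both map each of these cells $C$ onto $m_0(C)$. Hence an extended point evaluation which is not a hit is also answered correctly. ∎

### 4.2. Optimality of the Two Methods

We first treat deterministic algorithms.

LEMMA 9. *Let $k,n\ge1$. Suppose a deterministic algorithm finds an $\epsilon$-optimal age for every problem in $\mathcal C_p$ with at most $k$ integral evaluations and $n$ extended point evaluations. Then*

$$L\le\tfrac12k^2+k\nu+O\big(k\ln(2k)+\nu\big).$$

*Proof.* Take $K=k+1$, all $B_j=2$, $M=2n$ and $s=n$. We choose the levels during the simulated run. When a point $x$ causes level $j$ to be disclosed, let $I_{j+1}$ be a block of $I_j$ which does not contain $x$. Let $E_j$ consist of $n$ numbers, none of which belongs to a cell touched so far. This is possible since at most $n$ cells have been touched. Levels which remain undisclosed at the end receive sets $E_j$ by the same rule, and arbitrary blocks.

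No hit occurs, so by Lemma 8 this is the true run on the resulting problem. Each integral discloses at most one level, and thus $j\le k<K$ when the algorithm stops. Its output either lies outside $I_j$ or is avoided by $I_{j+1}$. In both cases it lies outside $I_K$. Lemma 7 gives $\epsilon\ge\epsilon_0$, and the claim follows from (11) with $M^2/s=4n$. ∎

THEOREM 10. *Let $\epsilon\downarrow0$, and let $n=n(\epsilon)$ satisfy $n\ge\lceil L\rceil$ and $\nu=o(L)$. Then*

$$k_{\rm det}(\epsilon,n)=(1+o(1))\left(\sqrt{2L+\nu^2}-\nu\right).$$

*In particular, $k_{\rm det}(\epsilon,n)=(1+o(1))\sqrt{2L}$ if $\nu=o(\sqrt L)$. The same holds for $\mathcal C_p$ in place of $\mathcal C$, with ordinary or extended point evaluations.*

*Proof.* The number $\kappa:=\sqrt{2L+\nu^2}-\nu$ satisfies $\frac12\kappa^2+\kappa\nu=L$. Hence $\kappa\le\sqrt{2L}$ and $\kappa\to\infty$. Fix $0<\beta<1$. If $\lfloor(1-\beta)\kappa\rfloor$ integrals sufficed, Lemma 9 would give $L\le(1-\beta)L+o(L)$, which is false for small $\epsilon$.

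For the upper bound, first let $n<L^2$. Then $\kappa=(1+o(1))\sqrt{2L}$, and Theorem 4 with $q=0$ applies. If $n\ge L^2$, take $k:=\lceil(1+\beta)\kappa\rceil$ and $q:=\lfloor n/(2k)\rfloor$. For small $\epsilon$ we have $\lceil L\rceil+kq\le n$ and $\log_2(1/\rho)=\nu-O(\ln L)$. The left side of (3) is then at least $(1+\beta)L-O(\sqrt L\ln L)$, which exceeds $L+1$. ∎

For randomized algorithms we average over the family, following Yao [14].

LEMMA 11. *Take $s=1$ and $M=2Kn$, and let $\epsilon<\epsilon_0$. Suppose a randomized algorithm always finds an $\epsilon$-optimal age on $\mathcal C_p$ with at most $n$ extended point evaluations. Then on some member of the family its expected number of integral evaluations is at least*

$$\sum_{j<K}\Big(1-\frac1{B_j}\Big)-2 .$$

*Proof.* For all $j$, choose the position of $I_{j+1}$ in $I_j$ and the single element of $E_j$ uniformly and independently. It suffices to prove the bound on average over this choice, with the random choices of the algorithm fixed.

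Until level $j$ is disclosed, the simulated run depends only on the earlier levels. Each extended point evaluation touches at most one cell, and so it is a hit with probability at most $1/M$. The event $H$ that some hit occurs therefore has probability at most $1/(2K)$. Outside $H$ the run is the true one and its output lies in $I_K$, so that all levels are disclosed.

Let $Z_j:=1$ if level $j$ is disclosed by a point which does not lie in $I_{j+1}$, and $Z_j:=0$ otherwise. The disclosing point is determined by the earlier levels and lies in at most one of the $B_j$ candidate blocks. Hence

$$\mathbb EZ_j\ge\Big(1-\frac1{B_j}\Big)\big(1-\mathbb P(H)\big)\ge1-\frac1{B_j}-\frac1{2K}.$$

A point outside $I_{j+1}$ discloses no further level. Thus, outside $H$, the true run has at least $\sum_jZ_j-1$ integral evaluations, where the subtracted one accounts for the output. The average number of integral evaluations is therefore at least $\sum_j\mathbb EZ_j-K\,\mathbb P(H)-1$, which gives the claim. ∎

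It remains to choose the branching numbers. By (11) branching costs less accuracy at greater depth, so we let $B_j$ grow with $j$.

THEOREM 12. *Let $\epsilon\downarrow0$, and let $n=n(\epsilon)$ satisfy $n\ge L^5$ and $\nu=o(\sqrt L)$. Then, with $S$ as in (1),*

$$k_{\rm ran}(\epsilon,n)=(1+o(1))\sqrt{2S\ln(1/\epsilon)} .$$

*The same holds for $\mathcal C_p$ in place of $\mathcal C$, with ordinary or extended point evaluations.*

*Proof.* The upper bound is Theorem 6. For the lower bound put $\Lambda:=\ln(1/\epsilon)$, fix $0<\beta<1$, and let $A:=(1-\beta)\sqrt{2\Lambda/S}$. With $t_i$ as in Section 3.2 define

$$K_i:=\lfloor At_i\rfloor,\qquad K:=K_1,\qquad B_j:=1+\#\{i\geq1:K-j\le K_i\}\quad(0\le j<K).$$

Then $2\le B_j\le1+A$. Since the sequence $K_i$ is decreasing, $i<B_j$ holds exactly when $K-j\le K_i$. Now use

$$1-\frac1{B_j}=\sum_{i<B_j}\frac1{i(i+1)},\qquad\ln B_j=\sum_{i<B_j}\ln(1+1/i)$$

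and interchange the order of summation. This gives

$$\sum_{j<K}\Big(1-\frac1{B_j}\Big)=\sum_i\frac{K_i}{i(i+1)}\ge AS-1$$

and

$$\sum_{j<K}(K-j+1)\ln B_j=\sum_i\frac{K_i(K_i+3)}2\ln(1+1/i)\le\frac{A^2S+3A}2 .$$

Take $s=1$ and $M=2Kn$. Since $K$ and $B$ are $O(\sqrt\Lambda)$ and $\ln n=o(\sqrt\Lambda)$, inequality (11) yields

$$\ln(1/\epsilon_0)\le(1-\beta)^2\Lambda+o(\Lambda).$$

Thus $\epsilon<\epsilon_0$ for small $\epsilon$. By Lemma 11 the worst-case expected number of integrals is at least $AS-3=(1-\beta)\sqrt{2S\Lambda}-3$. ∎

## 5. Comparison with the Dinkelbach and Specialized Bisection Algorithms

Both algorithms of [3] make one integral evaluation per iteration. We verify that neither attains the order $\sqrt L$ on $\mathcal C$. For Dinkelbach's algorithm this is to be expected from [13], and a single problem shows it.

EXAMPLE 13. Let $d=0$, $h\equiv1$, $c=\frac12$ and

$$m(x)=\begin{cases}x&\text{if }0\le x\le1,\\1+\exp(-1/(x-1))&\text{if }x>1.\end{cases}$$

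Then $x_\star=\lambda_\star=1$. Started at $x_0=2$, Dinkelbach's algorithm solves $m(x_{i+1})=g(x_i)$, and its iterates decrease within $(1,2]$. Writing $x_i=1+1/z_i$, we obtain from (2)

$$e^{-z_{i+1}}=g(x_i)-1\ge\frac12\int_{1/(z_i+1)}^{1/z_i}e^{-1/t}\,dt\ge\frac{e^{-z_i}}{4ez_i^2}.$$

Hence $z_{i+1}\le z_i+\ln(4ez_i^2)$. An $\epsilon$-optimal $x_i$ requires $z_{i+1}\ge\Lambda=\ln(1/\epsilon)$. For $\Lambda>1$ this takes at least $(\Lambda-1)/\ln(4e\Lambda^2)$ integrals.

For bisection we use the classical lower bound for univariate convex minimization [11], transferred by the substitution of [3, Lemma 17]. We include the proof for completeness.

LEMMA 14. *A deterministic algorithm which solves $\mathcal C$ by integral and ordinary point evaluations must, on some problem with $d=0$ and $h\equiv1$, evaluate $m$ or $N$ at $(L-11)/6$ or more different ages.*

*Proof.* Start with $U(y):=1+(y-\frac34)^2$ on $(0,1]$ and the active interval $(\frac12,1)$. We keep $U$ convex and continuously differentiable, with $U'(y)=2(y-\bar y)$ on the active interval $(\bar y-r,\bar y+r)$.

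Put $c:=\frac12$, let $m:=\frac9{16}$ on $[0,1]$, and let $m(x):=U(1/x)-U'(1/x)/x$ for $x\ge1$. Then $m$ is continuous and increasing, $g(x)=U(1/x)$ for $x\ge1$, and the problem belongs to $\mathcal C$.

Fix a continuous increasing function $Q$ on $[-1,1]$ with $Q(\pm1)=\pm1$ and $Q(t)=t-\frac14$ on $[\frac18,\frac38]$. Choose it with integrals $-\frac12$ and $\frac12$ over the two remaining pieces, so that its total integral is zero. On the active interval we may replace $U'(y)$ by

$$2rQ((y-\bar y)/r)\qquad\text{or}\qquad-2rQ((\bar y-y)/r)$$

without changing $U$ elsewhere. The two choices give disjoint new active intervals of radius $r/8$. For each new age $x$ that is queried, and for the output, make a choice whose active interval avoids $1/x$.

If $t$ ages are queried, the final radius is $r=8^{-t-1}/4$, and the output has absolute error at least $r^2$. Since $\lambda_\star\le U(1)<2$, we get $\epsilon\ge2^{-6t-11}$. ∎

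The specialized bisection method, started on $[1,2]$, evaluates $m$ and $N$ at one new age per iteration. It therefore needs at least order $L$ integrals in the worst case. Lemma 14 also shows that a deterministic algorithm with $o(L)$ integrals needs at least order $L$ ordinary point evaluations. Thus Algorithm 1 with $q=0$ attains the constant $\sqrt2$ with the smallest possible order of point evaluations. Table I collects the bounds.

*Table I.* Worst-case counts on $\mathcal C$ for relative accuracy $2^{-L}$

| Method | Integral evaluations | Point evaluations |
|---|---|---|
| Specialized bisection [3] | $\Omega(L)$ | $\Omega(L)$ |
| Dinkelbach [3, 6] | $\Omega(L/\log L)$ | one subproblem per iteration |
| Lazy bisection, $q=0$ | at most $\lceil\sqrt{2L}\,\rceil$ | at most $\lceil L\rceil$ |
| Randomized descent | $(0.8195\ldots+o(1))\sqrt L$ in expectation | $O(L^4)$ |

## References

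1. Arora, S. (1998), Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems, *Journal of the ACM* **45**, 753–782.
2. Aven, T. and Dekker, R. (1997), A Useful Framework for Optimal Replacement Models, *Reliability Engineering and System Safety* **58**, 61–67.
3. Barros, A.I., Dekker, R., Frenk, J.B.G., and van Weeren, S. (1997), Optimizing a General Optimal Replacement Model by Fractional Programming Techniques, *Journal of Global Optimization* **10**, 405–423.
4. Chen, H., Zheng, C., and Xia, Y. (2025), Accelerated Dinkelbach Method, arXiv:2510.26257.
5. Dadush, D., Koh, Z.K., Natura, B., and Végh, L.A. (2020), An Accelerated Newton–Dinkelbach Method and Its Application to Two Variables Per Inequality Systems, arXiv:2004.08634.
6. Dinkelbach, W. (1967), On Nonlinear Fractional Programming, *Management Science* **13**, 492–498.
7. Feder, M. and Merhav, N. (1994), Relations Between Entropy and Error Probability, *IEEE Transactions on Information Theory* **40**, 259–266.
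8. Ibaraki, T. (1983), Parametric Approaches to Fractional Programs, *Mathematical Programming* **26**, 345–362.
9. Kiefer, J. (1957), Optimum Sequential Search and Approximation Methods Under Minimum Regularity Assumptions, *Journal of the Society for Industrial and Applied Mathematics* **5**, 105–136.
10. Liu, K. (2026), Randomized Parallel Complexity of Weakly Convex Optimization, arXiv:2611.07675.
11. Nemirovsky, A.S. and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.
12. Schaible, S. (1976), Fractional Programming. II, On Dinkelbach's Algorithm, *Management Science* **22**, 868–873.
13. Wang, J., Chen, H., and Xia, Y. (2026), Minimax-Optimal Root Finding for Monotone Concave Functions, arXiv:2612.46638.
14. Yao, A.C. (1977), Probabilistic Computations: Toward a Unified Measure of Complexity, in *Proceedings of the 18th Annual Symposium on Foundations of Computer Science*, 222–227.
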